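# Consistency of Multiclass AUC Optimization: Exact Conditions on the Output Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** The M metric extends the area under the ROC curve (AUC) to multiclass problems, and it is usually optimized through a pairwise surrogate loss. The consistency theorem of Yang et al. states that every convex, differentiable, nonincreasing loss with negative slope at zero is consistent for scores in $[0,1]$. We replace this sufficient condition by necessary and sufficient ones. (i) The statement needs correction: each of these losses is inconsistent on every bounded output layer. (ii) With at least three classes, such a loss is consistent on an arbitrary output layer, stably under vanishing score perturbations, if and only if the layer never raises the optimal surrogate risk. Stability can be dropped for compact and linear layers. (iii) For softmax outputs followed by a regular link, we find all consistent pairs of link and monotone loss, without assuming convexity or differentiability. The link must be the log-odds, and the loss must satisfy one explicit identity. These pairs obey a regret bound independent of the number of classes and the class priors.

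**Index Terms:** AUC optimization, consistency, multiclass learning, softmax.

## 1 Introduction

AUC evaluates a score by how often it places a positive instance above a negative one. Averaging it over ordered class pairs gives the M metric [2], or MAUC. This metric ignores class frequencies, which makes it attractive for imbalanced data.

Yang et al. [1] developed surrogate risk minimization for MAUC. Their framework rests on a consistency theorem [1, Thm. 3]. It asserts that, over scoring functions with values in $[0,1]^K$, minimizing the surrogate risk attains the Bayes MAUC whenever the loss $\ell$ is differentiable, convex and nonincreasing on $[-1,1]$ with $\ell'(0)<0$.

Three issues remain. **(a)** The proof sets derivatives to zero at a minimizer, which is not justified when a score equals 0 or 1. **(b)** Multiclass output layers usually couple the $K$ scores, so the problem does not split into $K$ binary ones. **(c)** The models trained in [1] end in a softmax, which the theorem does not cover. Our contributions address these issues in turn.

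- **Bounded layers.** Every loss covered by [1, Thm. 3] is inconsistent on every bounded layer (Thm. 1).
- **General layers.** For the same conditions on the loss, imposed on $\mathbb R$, we give a necessary and sufficient condition on the layer (Thm. 2).
- **Softmax layers.** We classify the consistent links and losses explicitly, allowing nonconvex and nonsmooth losses (Thm. 3).

## 2 Related Work

**Binary AUC Consistency.** Gao and Zhou [3] gave the standard sufficient condition for unrestricted real scores, and showed that the hinge loss is inconsistent. Uematsu and Lee [4] related optimal scores to the likelihood ratio. The identity $\ell'(-t)=e^{t/\alpha}\ell'(t)$, under which the optimal score is a scaled log-likelihood ratio, comes from [4] and from the decomposability analysis of Menon and Williamson [5]. With two classes this identity is not needed for consistency. We show that it becomes necessary for softmax models with three or more classes. Our regret bound follows the reduction to pairs of [6], [5] and the transform of [7].

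**Multiclass AUC Consistency.** The analyses in [1] and, for multi-label AUC, in [8] treat each score separately. We know of no earlier characterization for coupled scores. Our necessity proofs borrow the envelope argument for proper scoring rules [12] and Pexider's equation [13]. These tools also underlie the classical uniqueness of the logarithmic score for three or more outcomes.

**Restricted Models.** Negative results for equicontinuous hypothesis sets appear in [9], [10], and the training dynamics of pairwise losses are studied in [11]. Our obstructions are of a different kind. They persist under exact optimization over all measurable functions into the layer, even when these include a Bayes optimal function.

## 3 Multiclass AUC with an Output Layer: An Overview

### 3.1 Preliminary

**Basic Notations.** There are $K$ classes, and $\kappa=K/(K-1)$. The probability simplex $\Delta$ has vertices $e_i$ and center $x_\circ$. For $0\le\tau<1/K$, let
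$$\Delta_\tau=\{u\in\Delta:\min_i u_i>\tau\},\qquad J_\tau=(\tau,\,1-(K-1)\tau).$$
We write $\sigma$ for the sigmoid and $\operatorname{logit}=\sigma^{-1}$. Scalar functions act on vectors coordinatewise.

**Settings.** The input space is any infinite subset of $\mathbb R^d$. The risks depend only on the class-conditional laws $P_1,\dots,P_K$. Put
$$\mu=\frac1K\sum_iP_i,\qquad \eta_i=\frac1K\frac{dP_i}{d\mu}.$$
Then $\eta(x)\in\Delta$ and $\mathbb E_\mu\eta=x_\circ$. Conversely, every such pair $(\mu,\eta)$ defines a distribution. Expectations are under $\mu$, and a tilde denotes evaluation at an independent copy of $x$. For $f=(f_1,\dots,f_K)$, the surrogate risk of [1] is
$$R_\ell(f)=\frac{\sum_{i\ne j}\mathbb E_{P_i\times P_j}\ell(f_i(x)-f_i(\tilde x))}{K(K-1)}=\kappa\sum_i\mathbb E\big[\eta_i(1-\tilde\eta_i)\,\ell(f_i-\tilde f_i)\big].\tag{1}$$
It is unchanged when a constant vector is added to $f$.

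The loss $\mathbf 1[t<0]+\frac12\mathbf 1[t=0]$ gives $R(f)=1-\mathrm{MAUC}(f)$, whose minimum $R^*$ is attained at $f=\eta$. For $\epsilon\ge0$, define
$$\mathcal E_\epsilon(f)=\kappa\sum_i\mathbb E\big[(\eta_i-\tilde\eta_i)_+\mathbf 1[f_i\le\tilde f_i+\epsilon]\big].$$
Combining the two orders of each pair in (1) shows that
$$\tfrac12\mathcal E_0(f)\le R(f)-R^*\le\mathcal E_0(f).\tag{2}$$

### 3.2 Motivation

**Example 1.** Let $K=3$ and $\ell(t)=e^{-t}$. Take six equally likely points whose vectors $\eta$ are the permutations of $(1,0,0)$ and of $(\frac23,\frac16,\frac16)$. Over $[0,1]^3$, and also over $\Delta$, the unique minimizer of $R_\ell$ outputs the one-hot vector of the most likely class. Its regret $R(f)-R^*$ is $1/16$.

The calculation is in Appendix B. Both layers contain the Bayes optimal function $\eta$, but the surrogate pushes different points onto the same boundary value.

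### 3.3 Objective and Roadmap

An *output layer* is a nonempty set $S\subseteq\mathbb R^K$. Let $V(S)$ be the infimum of $R_\ell$ over measurable $S$-valued functions. A sequence of such functions is *minimizing* if its risk tends to $V(S)$.

**Definition 1 (Consistency).** The loss $\ell$ is *consistent on $S$* if, for every distribution, every minimizing sequence satisfies $R(f^n)\to R^*$. It is *stably consistent on $S$* if, in addition, $\mathcal E_{\epsilon_n}(f^n)\to0$ whenever $\epsilon_n\to0$.

For $S=[0,1]^K$, consistency is exactly [1, Def. 1]. Stability requires that the ranking does not depend on vanishing score gaps.

**Definition 2 (Lossless Layer).** The layer $S$ is *lossless* for $\ell$ if $V(S)=V(\mathbb R^K)$ for every distribution.

Our objective is to decide which pairs $(\ell,S)$ are consistent. Sec. 4 treats issues (a) and (b), and Sec. 5 treats (c).

## 4 Consistency Analysis for General Output Layers

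### 4.1 Bounded Layers

The failure in Example 1 occurs for every bounded layer. The proof is in Appendix B.

**Theorem 1 (Bounded Layers).** *Let $K\ge2$ and $S\subseteq[0,M]^K$. Let $\ell$ be nonincreasing and $L$-Lipschitz on $[-M,M]$. Suppose that, for some $c>0$ and $\delta\in(0,M]$,*
$$\ell(s)-\ell(t)\ge c(t-s)\qquad(0\le s\le t\le\delta).$$
*Then $\ell$ is inconsistent on $S$. One finitely supported distribution, depending only on $K,M,L,c,\delta$, witnesses this for all such $S$ and $\ell$.*

A differentiable convex function has a continuous derivative. Hence every loss satisfying the hypotheses of [1, Thm. 3] satisfies those of Thm. 1 with $M=1$. The conclusion of [1, Thm. 3] therefore fails for all of them.

### 4.2 A Necessary and Sufficient Condition

A constraint could conceivably distort the optimal scores while always preserving their order. The next theorem excludes this when $K\ge3$. It and its corollaries are proved in Appendix C.

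**Theorem 2 (General Layers).** *Let $K\ge3$, and let $S$ be any output layer. Let $\ell:\mathbb R\to[0,\infty)$ be convex and differentiable, with $\ell'(0)<0$.*

*(a) If $\ell$ is stably consistent on $S$, then $S$ is lossless.*

*(b) If $\ell$ is also nonincreasing, then $\ell$ is stably consistent on $S$ if and only if $S$ is lossless.*

*(c) If $S$ is the sum of a compact set and a linear subspace, then (a) and (b) also hold with the word "stably" deleted.*

The new direction is necessity, since sufficiency follows from [3] by rounding. For two standard losses the condition is purely geometric.

**Corollary 1.** *Let $K\ge3$. Take $\ell(t)=\log(1+e^{-t})$ with $\alpha=1$, or $\ell(t)=e^{-t}$ with $\alpha=\frac12$. Then $\ell$ is stably consistent on $S$ if and only if, for every finite $F\subset\Delta_0$ and every $\epsilon>0$, some translate of $\alpha\operatorname{logit}(F)$ lies in the $\epsilon$-neighborhood of $S$.*

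The obstruction also reaches unbounded layers and nonmonotone losses.

**Corollary 2.** *Let $K\ge3$. No convex differentiable $\ell:\mathbb R\to[0,\infty)$ with $\ell'(0)<0$ is consistent on $\Delta$, on $\Delta_0$, or on the hyperplane $\{s:\sum_is_i=0\}$.*

**Remark 1.** Thm. 2 is false for $K=2$. The line $\{(s,-2s):s\in\mathbb R\}$ is not lossless for the logistic loss. That loss is nevertheless consistent on it, by [3] applied to $\ell(t)+\ell(2t)$.

## 5 Consistency and Regret Bounds for Softmax Models

### 5.1 All Consistent Links and Losses

A softmax model outputs $u(x)\in\Delta_0$. Applying a link $\psi$ before the loss gives the layer $S_\psi=\{\psi(u):u\in\Delta_0\}$.

**Definition 3 (Regular Link).** A $C^1$ function $\psi:(0,1)\to\mathbb R$ with $\psi'>0$ is *regular* if $\theta=\psi\circ\sigma$ satisfies, for some constant $C$,
$$\theta'(z)\le C\quad\text{and}\quad\theta'(z+h)\le C\theta'(z)\qquad(z\in\mathbb R,\ |h|\le1).$$

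The identity, logarithm, probit and logit links are regular. For a continuous nonincreasing loss, let $m$ be the measure with $m((s,t])=\ell(s)-\ell(t)$, and let $\check m(E)=m(-E)$. The next result uses ordinary consistency, and is proved in Appendix D.

**Theorem 3 (Softmax Layers).** *Let $K\ge3$ and let $\psi$ be regular. Let $\ell:\mathbb R\to[0,\infty)$ be continuous and nonincreasing, with $\ell(t)<\ell(0)$ for all $t>0$. Then $\ell$ is consistent on $S_\psi$ if and only if, for some $\alpha>0$ and $\beta\in\mathbb R$,*
$$\psi=\alpha\operatorname{logit}+\beta\qquad\text{and}\qquad\check m(dt)=e^{t/\alpha}m(dt).\tag{3}$$
*In that case, for every distribution and every $S_\psi$-valued $f$,*
$$\Lambda\big(R(f)-R^*\big)\le R_\ell(f)-V(S_\psi),\tag{4}$$
*where*
$$\Lambda(r)=\ell(0)-\inf_t\Big[\tfrac{1+r}2\ell(t)+\tfrac{1-r}2\ell(-t)\Big]$$
*is nondecreasing and is positive for $r>0$.*

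For a $C^1$ loss, the second condition in (3) reads $\ell'(-t)=e^{t/\alpha}\ell'(t)$. The two losses of Cor. 1 satisfy it and have $\Lambda(r)\ge r^2/2$. For them,
$$R(f)-R^*\le\sqrt{2\big(R_\ell(f)-V(S_\psi)\big)}.$$
The bounded nonconvex loss $(1+e^t)^{-2}$ also qualifies, with $\alpha=1$ and $\Lambda(r)=r^2/4$. The hinge, $q$-norm hinge and distance-weighted losses fail under every regular link.

**Remark 2.** The implementations in [1] apply the square, exponential and hinge losses to softmax probabilities. By Cor. 2 and Thm. 3, all three are inconsistent for every positive margin or scale. The loss $e^{-t}$ becomes consistent if logits $z$ are converted to the scores
$$f_i=\tfrac12\Big(z_i-\log\sum_{j\ne i}e^{z_j}\Big).$$
The factorization in [1] still evaluates this loss in $O(NK)$ time from the scores of $N$ samples.

### 5.2 Summary

For $K\ge3$ and nonnegative, convex, differentiable, nonincreasing losses with $\ell'(0)<0$, the results are as follows.

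| Output layer | Consistent losses | Reference |
|---|---|---|
| $\mathbb R^K$ | all | [3] |
| Any bounded set | none | Thm. 1 |
| Sum-to-zero hyperplane | none | Cor. 2 |
| Softmax with link $\alpha\operatorname{logit}+\beta$ | exactly those with $\ell'(-t)=e^{t/\alpha}\ell'(t)$ | Thm. 3 |
| Softmax with any other regular link | none | Thm. 3 |

## 6 Conclusion

With three or more classes, a standard convex surrogate is stably consistent for MAUC exactly when the output layer is lossless. For softmax models with a regular link, consistency forces the log-odds link and the identity (3). We have not determined whether stability can be removed from Thm. 2 for all layers.

## References

[1] Z. Yang, Q. Xu, S. Bao, X. Cao, and Q. Huang. Learning with multiclass AUC: Theory and algorithms. arXiv:2107.13171, 2021.

[2] D. J. Hand and R. J. Till. A simple generalisation of the area under the ROC curve for multiple class classification problems. *Machine Learning*, 45, 2001.

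[3] W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. *IJCAI*, 2015. arXiv:1208.0645.

[4] K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *JASA*, 112, 2017.

[5] A. K. Menon and R. C. Williamson. Bipartite ranking: A risk-theoretic perspective. *JMLR*, 17(195), 2016.

[6] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36, 2008.

[7] P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe. Convexity, classification, and risk bounds. *JASA*, 101, 2006.

[8] G. Wu, C. Li, and Y. Yin. Towards understanding generalization of Macro-AUC in multi-label learning. arXiv:2305.05248, 2023.

[9] A. Mao, M. Mohri, and Y. Zhong. H-consistency bounds for pairwise misranking loss surrogates. *ICML*, 2023.

[10] M. Mohri and Y. Zhong. Mind the gap: Structure-aware consistency in preference learning. arXiv:2604.27733, 2026.

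[11] J. Chen, Z. Yang, S. Bao, Q. Xu, and Q. Huang. Pairwise AUC optimization needs corrective power: A unified view. arXiv:2610.21743, 2026.

[12] L. J. Savage. Elicitation of personal probabilities and expectations. *JASA*, 66, 1971.

[13] J. Aczél. *Lectures on Functional Equations and Their Applications*. Academic Press, 1966.

## Appendix A: Preliminaries for the Proofs

For a scoring function $g$, define
$$A_i(s)=\mathbb E[(1-\eta_i)\ell(s-g_i)],\qquad B_i(s)=\mathbb E[\eta_i\ell(g_i-s)],$$
$$U_i(v,s)=vA_i(s)+(1-v)B_i(s).$$
Let $U_i^x$ be the same expression with the atom $x$ omitted from the expectations. If $h$ differs from $g$ only at $x$, then (1) gives
$$R_\ell(h)-R_\ell(g)=\kappa\mu(x)\sum_i\big[U_i^x(\eta_i(x),h_i(x))-U_i^x(\eta_i(x),g_i(x))\big].\tag{5}$$
For convex differentiable $\ell$ and any bounded $g,h$,
$$R_\ell(h)\ge R_\ell(g)+\kappa\sum_i\mathbb E\big[\partial_sU_i(\eta_i,g_i)(h_i-g_i)\big].\tag{6}$$

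We often label countably many inputs by points of $\Delta$ and set $\eta(x)=x$. Any $\mu$ invariant under cyclic shifts of coordinates then has the required mean $x_\circ$.

**Lemma 1 (Pexider's Equation).** *Let $K\ge3$, and let $W_i$ be locally bounded and measurable on $J_\tau$. If $\sum_iW_i(u_i)$ is constant almost everywhere on $\Delta_\tau$, then $W_i(v)=\nu v+b_i$ almost everywhere, with a common slope $\nu$.*

*Proof.* Use $u_1,\dots,u_{K-1}$ as coordinates and apply $\partial_1\partial_2$ in the sense of distributions. This gives $W_K''=0$. By symmetry every $W_i$ is affine, and a constant sum forces equal slopes. ∎

Let $X$ be countable, with $\eta(X)$ a dense subset of $\Delta_\tau$. Call $g:X\to\mathbb R^K$ *ordered* if $\eta_i(x)<\eta_i(y)$ implies $g_i(x)\le g_i(y)$. Call it *strictly ordered* if the conclusion is strict. Its *profiles* are
$$\gamma_i(v)=\sup\{g_i(x):\eta_i(x)<v\},\qquad v\in J_\tau.$$
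For ordered $g$, they are finite and nondecreasing, and
$$\gamma_i(\eta_i(x)-)\le g_i(x)\le\gamma_i(\eta_i(x)+).\tag{7}$$
By density, they are strictly increasing if $g$ is strictly ordered.

Call $u\in\Delta_\tau$ *good* if each $\gamma_i$ is continuous at $u_i$. Almost every point is good. By (7), if $\eta(x_n)\to u$ with $u$ good, then $g_i(x_n)\to\gamma_i(u_i)$.

**Lemma 2.** *If $K\ge3$, $g$ is ordered and $\sum_ig_i$ is constant, then $g=\nu\eta+b$ for some $\nu\ge0$ and $b\in\mathbb R^K$.*

*Proof.* The sum $\sum_i\gamma_i(u_i)$ is constant on good points. By Lemma 1 and monotonicity, the profiles are affine everywhere, with a common slope. Now apply (7). ∎

## Appendix B: Bounded Layers

### B.1 Verification of Example 1

For the one-hot function $g$,
$$A_i(s)=e^{-s}\,\frac{e+11}{18},\qquad B_i(s)=e^{s}\,\frac{e+5}{18e}.$$
Thus $\partial_sU_i(v,s)$ has the sign of $\rho e^{2s}-v/(1-v)$, where $\rho=(e+5)/(e(e+11))\approx0.207$.

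Where $g_i=1$, the odds $\eta_i/(1-\eta_i)$ are at least $2>\rho e^2$. Where $g_i=0$, they are at most $1/5<\rho$. By (6), $g$ is the unique minimizer over $[0,1]^3$, and hence over $\Delta$.

Each coordinate ties $\eta_i=1$ with $\frac23$, and $\eta_i=\frac16$ with $0$. The regret is therefore
$$\tfrac32\cdot3\cdot\tfrac12\Big(\tfrac1{36}\cdot\tfrac13+\tfrac19\cdot\tfrac16\Big)=\tfrac1{16}.$$

### B.2 Proof of Theorem 1

Set
$$N=2\lceil KM/\delta\rceil+1,\qquad w=\frac1{NK},\qquad \epsilon=\min\Big\{\frac12,\frac{wc}{2L}\Big\}.$$
Take atoms $x_1,\dots,x_N$ of mass $w$, with
$$\eta_1(x_k)=1-\epsilon^k,\qquad\eta_j(x_k)=\frac{\epsilon^k}{K-1}\quad(j\ge2).$$
Add one atom of mass $1-1/K$ with $\eta=\kappa\big(x_\circ-w\sum_k\eta(x_k)\big)\in\Delta$. Then $\mathbb E\eta=x_\circ$.

Call $f$ *sorted* if $f_1(x_k)$ strictly increases in $k$ and every other $f_j(x_k)$ strictly decreases. By (2), an unsorted function has regret at least $w^2\epsilon^N/(2K)$. It suffices to turn each sorted $S$-valued function into an unsorted one without raising $R_\ell$, because this produces an unsorted minimizing sequence.

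Let $f$ be sorted. The path $f(x_1),\dots,f(x_N)$ has length at most $KM$ in the norm $\|\cdot\|_1$. Hence some even $k$ has $\|f(x_{k+1})-f(x_{k-1})\|_1\le\delta$. Replace $f(x_k)$ by $f(x_{k+1})$. The new function is $S$-valued and unsorted. We bound the change in (1), omitting the factor $\kappa$.

In coordinate 1, the score of $x_k$ rises by some $h>0$. No term with $x_k$ as the positive instance increases, and the term pairing it with $x_{k-1}$ decreases by at least $\frac12w^2\epsilon^{k-1}ch$. The terms with $x_k$ as the negative instance increase by at most $w\epsilon^kLh$ in total. By the choice of $\epsilon$, the net change is nonpositive.

In a coordinate $j\ge2$, the score falls by some $h>0$. The same estimates hold with the positive and negative roles exchanged and both bounds divided by $K-1$. ∎

## Appendix C: General Layers

In this appendix, $K$ and $\ell$ satisfy the standing assumptions of Thm. 2. In particular, $\ell(t)\to\infty$ as $t\to-\infty$. Call a distribution *dense* if it is carried by a countable set $X$ of atoms and $\eta(X)$ is a dense subset of $\Delta_\tau$ for some $\tau>0$.

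### C.1 Essential Lemmas

**Lemma 3 (Reduction).** *The infimum $V(\mathbb R^K)$ may be taken over finitely valued functions. Moreover, $S$ is lossless if $V(S)=V(\mathbb R^K)$ holds either for all finitely supported distributions with $\eta\in\Delta_0$, or for all dense distributions.*

*Proof.* Clipping scores to $[-n,n]$ moves each difference $t$ toward zero, so its loss stays below $\ell(t)+\ell(0)$. Dominated convergence, followed by rounding, proves the first claim.

Next suppose the equality holds for laws $P_i^\epsilon=(1-\epsilon)P_i+\epsilon Q_i$, for all small $\epsilon>0$. Since $\ell\ge0$, every bounded $h$ satisfies
$$(1-\epsilon)^2V_P(S)\le V_{P^\epsilon}(S)\le R_\ell^{P^\epsilon}(h)\longrightarrow R^P_\ell(h).$$
So the equality holds for $P$. Taking a dense $Q$ on new points, with $\tau$ small enough, passes from dense distributions to finite ones with $\eta\in\Delta_0$. Taking $Q_i=\mu$ then passes to all finite distributions.

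Finally, take any distribution and a finitely valued $h$. Merge each level set of $h$ into one point. Functions on the merged space lift with unchanged risk, so $V(S)\le R_\ell(h)$. ∎

**Lemma 4 (Stationarity).** *Assume that $\ell$ is stably consistent on $S$, or that it is consistent and $S$ is as in Thm. 2(c). For every dense distribution there is a bounded, strictly ordered $g$, which is a pointwise limit of translates of $S$-valued functions, such that*
$$R_\ell(g)=V(S),\qquad\partial_sU_i(\eta_i(x),g_i(x))=0\quad\text{for all }i,x.$$

*Proof.* **Step 1: a strictly ordered limit.** Fix $x_0\in X$ and a minimizing sequence $f^n$. Both orders of every pair have positive weight in (1), so $f^n(x)-f^n(x_0)$ is bounded for each $x$. Along a subsequence it converges pointwise to some $g$ with $g(x_0)=0$. Fatou's lemma gives $R_\ell(g)\le V(S)\le\ell(0)$.

Suppose $\eta_i(x)>\eta_i(y)$ but $g_i(x)\le g_i(y)$. Then $\epsilon_n=(f^n_i(x)-f^n_i(y))_+$ tends to zero, while $\mathcal E_{\epsilon_n}(f^n)$ does not. So stable consistency makes $g$ strictly ordered.

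In case (c), translate $f^n$ along the subspace so that $f^n(x_0)$ lies in the compact set, and pass to a further subsequence. Since $S$ is closed, a translate of $g$ is an $S$-valued minimizer. Ordinary consistency and (2) then make $g$ strictly ordered.

**Step 2: copying values.** Let $\pi:X\to X$ have finite range. The functions $f^n\circ\pi$ are $S$-valued, and their risks converge to $R_\ell(g\circ\pi)$. Thus $R_\ell(g\circ\pi)\ge V(S)$.

Let $h$ equal $g$, except that $h(x)=g(y)$ for given $x,y\in X$. Replace $h$ by $g(x_0)=0$ outside finite sets increasing to $X$. These truncations have the form $g\circ\pi$. Their losses are dominated by
$$\ell(h_i-\tilde h_i)+\ell(h_i)+\ell(-\tilde h_i)+\ell(0).$$
This is integrable, because $R_\ell(g)<\infty$, the weights $\eta_i(1-\tilde\eta_i)$ exceed $\tau^2$, and $x_0,y$ are atoms. Hence $R_\ell(h)\ge V(S)$. The choice $y=x$ gives $R_\ell(g)=V(S)$.

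Applying (5) and restoring the omitted atom gives
$$\sum_iU_i(\eta_i(x),g_i(x))\le\sum_iU_i(\eta_i(x),g_i(y))+K\ell(0)\mu(x).\tag{8}$$
For $y=x_0$, the right side is bounded in $x$. The left side is at least $\tau^2\mu(x_0)\sum_i\ell(-|g_i(x)|)$. So $g$ is bounded, and $A_i,B_i$ are convex and $C^1$.

For good $u,a$, let $\eta(x)\to u$ through distinct atoms and let $\eta(y)\to a$. Then $\mu(x)\to0$, and (8) becomes
$$\sum_iU_i(u_i,\gamma_i(u_i))\le\sum_iU_i(u_i,\gamma_i(a_i)).\tag{9}$$

**Step 3: an envelope identity.** The function $\zeta_i=(A_i-B_i)\circ\gamma_i$ has bounded variation. Put
$$W_i(v)=U_i(v,\gamma_i(v))-\int_{1/K}^v\zeta_i,\qquad W(u)=\sum_iW_i(u_i).$$
For good $u,a$, inequality (9) gives
$$W(u)-W(a)\le\sum_i\int_{a_i}^{u_i}\big(\zeta_i(a_i)-\zeta_i(v)\big)dv\le\sum_i|u_i-a_i|\operatorname{Var}(\zeta_i;a_i,u_i),$$
where $\operatorname{Var}$ is the total variation between the two endpoints.

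All but countably many points of the segment from $a$ to $u$ are good. Summing over good partitions with mesh tending to zero gives $W(u)\le W(a)$. By symmetry, $W$ is constant on good points. Lemma 1 now gives $W_i(v)=\nu v+b_i$ at every continuity point of $\gamma_i$, since $W_i$ is continuous there.

**Step 4: the gradient vanishes.** For continuity points $v<w$, as $w\downarrow v$,
$$\begin{aligned}\nu(w-v)&=U_i(v,\gamma_i(w))-U_i(v,\gamma_i(v))+\int_v^w\big(\zeta_i(w)-\zeta_i(z)\big)dz\\&=\big(\partial_sU_i(v,\gamma_i(v))+o(1)\big)\big(\gamma_i(w)-\gamma_i(v)\big).\end{aligned}$$
The last factor is positive. So if $\nu\ge0$, then $\partial_sU_i(v,\gamma_i(v))\ge0$ at every continuity point. Letting $v\uparrow\eta_i(x)$ and using (7) and convexity in $s$, we obtain $\partial_sU_i(\eta_i(x),g_i(x))\ge0$ for all $x$. If $\nu<0$, approaching from above gives the opposite weak inequality for all $x$.

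On the other hand, exchanging the two copies shows that
$$\mathbb E\,\partial_sU_i(\eta_i,g_i)=\mathbb E[\eta_i(1-\tilde\eta_i)\ell'(g_i-\tilde g_i)]-\mathbb E[(1-\eta_i)\tilde\eta_i\ell'(\tilde g_i-g_i)]=0.$$
A function of constant sign and zero mean vanishes at every atom. ∎

### C.2 Proof of Theorem 2

**Necessity.** Take a dense distribution and $g$ from Lemma 4. By (6), $V(S)=R_\ell(g)\le R_\ell(h)$ for all bounded $h$. Lemma 3 shows that $S$ is lossless. This proves (a) and the necessity in (b) and (c).

**Sufficiency.** We use [3, Thm. 2]: *if $\ell:\mathbb R\to\mathbb R$ is convex, differentiable and nonincreasing with $\ell'(0)<0$, then for every binary distribution, a sequence whose pairwise $\ell$-risk tends to the infimum over all measurable real functions has AUC tending to the optimum.*

Apply it to $P_i$ against $\frac1{K-1}\sum_{j\ne i}P_j$ for each $i$. It shows that $\ell$ is consistent on $\mathbb R^K$.

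Let $S$ be lossless, let $f^n$ be minimizing on $S$, and let $\epsilon_n\to0$. For large $n$, choose $h_n\in(0,1)$ with $h_n\ge2\epsilon_n$ and $h_n\to0$. For $\omega\in[0,1)$, put
$$f^{n,\omega}=h_n\big\lfloor(1-h_n)f^n/h_n+\omega\big\rfloor.$$
A score difference $t$ becomes at least $(1-h_n)t-h_n$. By monotonicity and convexity, its loss is at most $\ell(t)+h_n\ell(-1)$. So $f^{n,\omega_n}$ is minimizing on $\mathbb R^K$ for any choice of $\omega_n$.

A difference $t\le\epsilon_n$ becomes nonpositive for a set of $\omega$ of measure at least $\frac12$. Hence some $\omega_n$ satisfies $\mathcal E_{\epsilon_n}(f^n)\le2\mathcal E_0(f^{n,\omega_n})$, and the right side tends to zero. ∎

### C.3 Proofs of the Corollaries

**Corollary 1.** By Thm. 2 and Lemma 3, it suffices to test $V(S)=V(\mathbb R^K)$ on finite distributions with $\eta\in\Delta_0$. In coordinate $i$, an unordered pair contributes a positive multiple of $p\ell(t)+q\ell(-t)$, where $p=\eta_i(1-\tilde\eta_i)$ and $q=\tilde\eta_i(1-\eta_i)$. This is strictly convex, with minimizer
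$$t=\alpha\log(p/q)=\alpha(\operatorname{logit}\eta_i-\operatorname{logit}\tilde\eta_i).$$
So risks tend to $V(\mathbb R^K)$ exactly when all score differences tend to those of $\alpha\operatorname{logit}\eta$. Finally, every finite $F\subset\Delta_0$ lies in the support of such a distribution, obtained by adding its cyclic shifts. ∎

**Corollary 2.** Shrinking a $\Delta$-valued function slightly toward $x_\circ$ preserves its ranking and changes its surrogate risk by a uniformly small amount. So consistency on $\Delta_0$ implies consistency on $\Delta$.

Suppose that $\ell$ is consistent on $\Delta$ or on the hyperplane. Fix $\tau\in(0,1/K)$ and a cyclically invariant probability $\mu_\infty$ with positive mass at every rational point of $\Delta_\tau$ and no other mass. Take $\mu=(1-\epsilon)\delta_{x_\circ}+\epsilon\mu_\infty$ and $\eta(x)=x$. By Lemmas 4 and 2, the stationary function has the form $g=\nu_\epsilon\eta+b$.

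Expand the inequality $R_\ell(g)\le\ell(0)$ over the two mixture components. The first component paired with itself contributes $(1-\epsilon)^2\ell(0)$. Hence the coefficient of $\epsilon(1-\epsilon)$ stays bounded as $\epsilon\to0$, and so does $\nu_\epsilon$.

Along a subsequence, $\nu_\epsilon\to\nu$. Stationarity and density then give
$$(K-1)\,v\,\ell'\big(\nu(v-\tfrac1K)\big)=(1-v)\,\ell'\big(\nu(\tfrac1K-v)\big)\qquad(v\in J_\tau).$$
Multiply the identities at $v=\frac1K\pm z$, with $z>0$ so small that $\ell'(\pm\nu z)\ne0$. This yields
$$(K-1)^2(K^{-2}-z^2)=(1-\tfrac1K)^2-z^2,$$
which forces $K=2$. ∎

## Appendix D: Softmax Layers

### D.1 An Essential Lemma

**Lemma 5 (Asymptotic Affinity).** *Let $K\ge3$, and let $X\subset\Delta_0$ be countable and contain all rational points of $\Delta_0$. Let $u^n:X\to\Delta$. Suppose that, whenever $x_i<y_i$, we have $u^n_i(x)<u^n_i(y)$ for all large $n$. Then, for large $n$, there are $c_n>0$ and $d^n\in[0,\infty)^K$ with $c_n+\sum_id^n_i=1$ such that*
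$$u^n(x)=d^n+c_n\big(x+o(1)\big)\qquad\text{for each }x\in X.$$

*Proof.* Fix a rational $\tau\in(0,1/K)$. Let $y^i$ have $i$-th coordinate $\tau$ and all other coordinates $(1-\tau)/(K-1)$. The latter number lies in $J_\tau$ because $K\ge3$. Set
$$c_n=\frac{\sum_i\big(u^n_i(x_\circ)-u^n_i(y^i)\big)}{1-K\tau},\qquad\phi^n=\frac{u^n-u^n(x_\circ)}{c_n}.$$
Every summand in $c_n$ is eventually positive. At each point of $(X\cap\Delta_\tau)\cup\{y^1,\dots,y^K\}$, the coordinates of $\phi^n$ sum to zero and are eventually at least $-1$. So they are bounded.

Any pointwise subsequential limit $\phi$ is ordered. By Lemma 2, $\phi(x)=\nu(x-x_\circ)$ on $X\cap\Delta_\tau$. This formula extends to $y^i$, by the ordering in coordinates $j\ne i$ and then by the zero sum in coordinate $i$. The normalization $-\sum_i\phi_i(y^i)=1-K\tau$ gives $\nu=1$.

Thus $\phi^n(x)\to x-x_\circ$ on $X\cap\Delta_\tau$. Evaluating at a common point other than $x_\circ$ shows that the normalizers for two values of $\tau$ have ratio tending to 1. The convergence therefore holds on all of $X$.

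Put $d^n=u^n(x_\circ)-c_nx_\circ$. Since $u^n_i(x)\ge0$ and $x_i$ can be arbitrarily small, $\liminf d^n_i/c_n\ge0$. Replace $d^n$ by its positive part, and then $c_n$ by $1-\sum_id^n_i$. Both changes are $o(c_n)$. ∎

### D.2 Proof of Theorem 3: Necessity

Assume that $\ell$ is consistent on $S_\psi$.

**Step 1: the test distributions.** Let $\mu_0$ be any finitely supported probability on $\Delta_0$ with mean $x_\circ$. Put
$$T(x)=C\max_i|\operatorname{logit}x_i-\operatorname{logit}(1/K)|.$$
Choose a cyclically invariant probability $\mu_\infty$ on the rational points of $\Delta_0$, positive at each of them, such that $\sum_x\mu_\infty(x)\ell(-2T(x))<\infty$. For $\epsilon\in(0,1)$, let $\mu=(1-\epsilon)\mu_0+\epsilon\mu_\infty$ and $\eta(x)=x$.

We have $\ell(s-\tilde s)\le\ell(-2|s|)+\ell(-2|\tilde s|)$. So dominated convergence applies to scores that are bounded by $T$ outside a fixed finite set and uniformly bounded on that set. For such scores and their translates, $A_i$ and $B_i$ are finite and continuous.

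Let $\psi(u^n)$ be a minimizing sequence. By consistency and (2), Lemma 5 applies to $u^n$.

**Step 2: $c_n\to1$.** Suppose not. After passing to a subsequence and relabeling the classes, $d^n_K\ge2\delta>0$. Put $I_i=(0,1+2\delta)$ for $i<K$, and $I_K=(-2\delta,1)$. The map $v\mapsto w=d_i^n+c_nv$ sends $I_i$ into $(0,1)$. Define
$$\gamma^n_i(v)=\psi(d^n_i+c_nv)-\psi(d^n_i+c_n/K),\qquad v\in I_i.$$
For any interval $(a,b)\subseteq I_i$ containing $v$,
$$(\gamma_i^n)'(v)=\theta'(\operatorname{logit}w)\frac{c_n}{w(1-w)},\qquad\frac{c_n}{w(1-w)}=\frac{c_n}w+\frac{c_n}{1-w}\le\frac1{v-a}+\frac1{b-v}.$$
Taking $(a,b)=(0,1)$ gives $|\gamma^n_i(x_i)|\le T(x)$. Taking $(a,b)=I_i$ shows that $\log w$ and $\log(1-w)$ are Lipschitz on compact subintervals, uniformly in $n$.

By regularity, on each compact subinterval both $(\gamma^n_i)'$ and the ratio of its maximum to its minimum are bounded uniformly in $n$. Along a further subsequence, $\gamma^n_i$ therefore converges locally uniformly to a function $\gamma_i$ that is either constant or strictly increasing.

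Let $g_i(x)=\gamma_i(x_i)$. By Lemma 5, $g$ is a pointwise limit of translates of $\psi(u^n)$. Fatou's lemma gives $R_\ell(g)\le V(S_\psi)$. If every $\gamma_i$ were constant, a constant function would be a minimizer, contradicting consistency. So we can choose $i<K$ such that $\gamma_i$ or $\gamma_K$ is strictly increasing.

For an atom $x$, let $a(x)=x+\delta(e_i-e_K)$, and let $a(y)=y$ for $y\ne x$. The functions $\psi(d^n+c_na(\cdot))$ are $S_\psi$-valued. After translation they converge to $h$, where $h_j=\gamma_j(a_j(\cdot))$. Dominated convergence gives
$$R_\ell(h)\ge V(S_\psi)\ge R_\ell(g).$$
Only coordinates $i$ and $K$ have changed. Divide (5) by $\kappa\mu(x)$ and let $x\to e_i$. Since $\mu(x)\to0$ and these two scores at $x$ stay bounded,
$$\big[A_i(\gamma_i(1+\delta))-A_i(\gamma_i(1))\big]+\big[B_K(\gamma_K(-\delta))-B_K(\gamma_K(0))\big]\ge0.$$

As $\ell$ is nonincreasing, every atom $y$ contributes a nonpositive term to each bracket. If $\gamma_i$ is strictly increasing, atoms with $y_i$ near 1 contribute strictly negative terms to the first, because
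$$\ell\big(\gamma_i(1+\delta)-\gamma_i(1)\big)<\ell(0).$$
If $\gamma_K$ is strictly increasing, atoms with $y_K$ near 0 do so in the second. This is a contradiction.

**Step 3: $\psi(\eta)$ is optimal.** We now have $u^n(x)\to x$. By Fatou's lemma, $g=\psi(\eta)$ is a minimizer. Fix $u,a\in\Delta_0$, change $g(x)$ to $\psi(a)$, and let $x\to u$ through distinct atoms. From (5),
$$\sum_iU_i(u_i,\psi(u_i))\le\sum_iU_i(u_i,\psi(a_i)).\tag{10}$$
The functions $U_i$ are linear in $\mu$, so letting $\epsilon\to0$ proves (10) for $\mu_0$. Approximation by conditional means on fine finite partitions extends (10) to every compactly supported probability on $\Delta_0$ with mean $x_\circ$.

**Step 4: solving (10).** Let $I=\psi((0,1))$ and $\varphi=\psi^{-1}$. For $s\in I$, define a locally finite signed measure on $\{t:s-t\in I\}$ by
$$H_s(dt)=(1-\varphi(s))\varphi(s-t)\,\check m(dt)-\varphi(s)(1-\varphi(s-t))\,m(dt).$$
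For continuous $r$ with compact support in $I$, put
$$G_r(s)=\int r(s-t)H_s(dt),\qquad D(r)=\int r(s)\big(\varphi(s)-\tfrac1K\big)ds.$$
The function $G_r$ is continuous. In the $\check m$ term, substitute $t\mapsto-t$ and then $s\mapsto s-t$. This shows that
$$\int r(s)G_r(s)\,ds=0\quad\text{for every such }r.\tag{11}$$

First let $r$ be a probability density with $D(r)=0$, and let $Z$ have density $r$. Apply (10) to the law of the vector with first coordinate $\varphi(Z)$ and all other coordinates $(1-\varphi(Z))/(K-1)$. Each $\psi(\eta_i)$ has a continuous compactly supported density. The derivatives of $A_i$ and $B_i$ are thus convolutions of continuous compactly supported functions with $-m$ and $\check m$. So $A_i,B_i$ are $C^1$, and $\partial_sU_1(v,\psi(v))=G_r(\psi(v))$.

The first-order condition for (10) at $a=u$ gives
$$\psi'(u_1)G_r(\psi(u_1))=\psi'(u_2)\,\partial_sU_2(u_2,\psi(u_2)).$$
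Since $K\ge3$, this holds for all positive $u_1,u_2$ with $u_1+u_2<1$. Any two values of $u_1$ share an admissible $u_2$, so the left side is constant. By (11) the constant is zero, and hence $G_r=0$.

Any $r$ with $D(r)=0$ is a difference of two nonnegative functions with $D=0$. To see this, add a suitable common nonnegative function to $r_+$ and $r_-$, using that $\varphi-\frac1K$ takes both signs. It follows that $G_r=D(r)G_{r_0}$ for all $r$, where $r_0$ is fixed with $D(r_0)=1$.

Now (11) gives $\int rG_{r_0}=0$ whenever $D(r)\ne0$, and hence for all $r$ by linearity. Therefore $G_{r_0}=0$, and $H_s=0$ for every $s\in I$. With $\lambda=\operatorname{logit}\circ\varphi$, this reads
$$\check m(dt)=e^{\lambda(s)-\lambda(s-t)}m(dt)\quad\text{on }\{t:s-t\in I\}.\tag{12}$$

Because $\ell(t)<\ell(0)$ for all $t>0$, the support of $m$ contains positive points $t_n\to0$. For $s_1,s_2\in I$, the two continuous densities in (12) agree at $t_n$ for large $n$:
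$$\lambda(s_1)-\lambda(s_1-t_n)=\lambda(s_2)-\lambda(s_2-t_n).$$
Dividing by $t_n$ and passing to the limit shows that $\lambda'$ is a positive constant $1/\alpha$. Thus $\psi=\alpha\operatorname{logit}+\beta$ and $I=\mathbb R$, and (12) becomes (3). ∎

### D.3 Proof of Theorem 3: Sufficiency and the Regret Bound

Assume (3). For a coordinate $i$ and a pair of inputs, write
$$p=\eta_i(1-\tilde\eta_i),\qquad q=\tilde\eta_i(1-\eta_i),\qquad\Phi(t)=p\ell(t)+q\ell(-t).$$
Then $R_\ell(f)=\frac\kappa2\sum_i\mathbb E\,\Phi(f_i-\tilde f_i)$ and $d\Phi=(qe^{t/\alpha}-p)\,m(dt)$. If $p+q>0$, the function $\Phi$ is nonincreasing up to $t^*=\alpha\log(p/q)\in[-\infty,\infty]$ and nondecreasing afterward.

The score differences of $\psi((1-\epsilon)\eta+\epsilon x_\circ)$ lie between 0 and $t^*$, and they tend to $t^*$ as $\epsilon\to0$. Dominated convergence, with bound $\Phi(0)$, gives
$$V(S_\psi)=\frac\kappa2\sum_i\mathbb E\inf\Phi.$$

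On the event $E_i=\{p>q,\ f_i\le\tilde f_i\}$,
$$\Phi(f_i-\tilde f_i)-\inf\Phi\ge\Phi(0)-\inf\Phi=\int_0^\infty(p-qe^{t/\alpha})_+\,m(dt).\tag{13}$$
Let $\bar p=\kappa\sum_i\mathbb E[p\mathbf 1_{E_i}]$ and $\bar q=\kappa\sum_i\mathbb E[q\mathbf 1_{E_i}]$. Then $\bar p+\bar q\le1$, and $r=\bar p-\bar q$ equals $\mathcal E_0(f)$. In particular, $\bar q\le(1-r)/2$.

Integrate (13) over $E_i$ and over its mirror image, and use subadditivity of the positive part:
$$\begin{aligned}R_\ell(f)-V(S_\psi)&\ge\int_0^\infty\big(r-\bar q(e^{t/\alpha}-1)\big)_+m(dt)\\&\ge\int_0^\infty\Big(\tfrac{1+r}2-\tfrac{1-r}2e^{t/\alpha}\Big)_+m(dt)=\Lambda(r).\end{aligned}$$
The last equality is the identity in (13) with $(p,q)=(\frac{1+r}2,\frac{1-r}2)$. This integral is nondecreasing in $r$. It is positive for $r>0$, because $m$ gives positive mass to every interval $(0,t)$. Together with (2), this proves (4), and consistency follows. ∎
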